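# Rank Replaces Sparsity: A Sharp Condition for Covariance-Assisted Sparse Recovery With Random Column Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—Covariance-assisted matching pursuit uses the mean and covariance of the nonzero coefficients of a sparse signal. Its published guarantee still needs the restricted isometry property (RIP) at the order of the sparsity K. We show that, once the columns of the sensing matrix carry known and slightly random gains, K can be replaced by the rank r of the second-moment matrix on the support. If every 2r columns are independent, one decoder recovers all signals of rank at most r, of any sparsity, in time polynomial in N^r and the precision, where N is the signal length. For a fixed signal, independence of every r+1 columns suffices. Both conditions are necessary for priors in general position. The bound on noise amplification is exp(N^{O(r)}), and some exponential amplification is unavoidable in general. Two further decoders take polynomial time for every r. One needs rational data, Gaussian coefficients and exponentially small noise. The other is greedy, and needs widely spread gains and a constant RIP bound at a larger order.

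**Index Terms**—Sparse recovery, covariance prior, restricted isometry property, lattice reduction, matching pursuit.

## I. INTRODUCTION

In sparse recovery, a vector $x\in\mathbb R^N$ with $K$ nonzero entries must be found from $M\le N$ noisy linear measurements. We use the model

$$y=AGx+e. \tag{1}$$

Here $A\in\mathbb R^{M\times N}$ has unit columns, $G=\mathrm{diag}(g_1,\dots,g_N)$ contains known positive gains, and $e$ is noise.

Adler's covariance-assisted matching pursuit (CAMP) [1] assumes that the coefficients on the support $\Omega$ have mean $\mu_\Omega$ and covariance $\Lambda_\Omega$, extracted from one known pair $(\mu,\Lambda)$. Wang, Li, Rencker, Wang and Gu [2] gave a support recovery guarantee for CAMP whose bound requires $\delta_{K+1}<1/(2+\sqrt K)$. Orthogonal matching pursuit (OMP) uses no prior and needs only $\delta_{K+1}<1/\sqrt{K+1}$ [3]. This leaves open the question behind CAMP: how far can the prior weaken what an efficient decoder requires of the sensing matrix?

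Let $r$ bound the rank of $\Lambda_\Omega+\mu_\Omega\mu_\Omega^\top$. For strongly correlated coefficients, $r$ can be much smaller than $K$. We prove the following.

1. Let $A$ and the prior be arbitrary, and let the gains be slightly random. Independence of every $2r$ columns suffices to recover all signals, and independence of every $r+1$ columns suffices for a fixed signal. The time is polynomial for fixed $r$, even if $K=N/2$. The noise amplification bound is $\exp(N^{O(r)})$ (Theorem 1).
2. Both conditions are necessary for priors in general position. The random gains cannot be omitted, and amplification of roughly $2^{K/M}$ is unavoidable for some priors (Proposition 1).
3. For rational data, Gaussian coefficients and exponentially small noise, the condition on $r+1$ columns gives support recovery in polynomial time for every $r$ (Theorem 2).
4. With gains spread over $J$ octaves, a greedy method succeeds under a constant RIP bound of order $r+K/J$, up to logarithmic factors. Its amplification is $O(2^J)$ (Theorem 3).

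The gains can also be placed in the prior. Model (1) is the usual model with matrix $A$ and prior $(G\mu,G\Lambda G)$, which has the same correlation coefficients. Theorem 1 is thus a smoothed-analysis result [4] for an arbitrary sensing matrix. Our decoders differ from CAMP, and they gain nothing when $r=K$.

## II. PRELIMINARY

### A. Notations

The columns of $A$ are $a_i$, and $B=AG$. For an index set $S$, $P_S$ is the coordinate projection and $A_S$ is the column submatrix. For $\Lambda$ and for $\Gamma$ below, the subscript selects a principal submatrix. For $U$ and $\Xi$ below, it selects rows. We write $\|\cdot\|$ for the Euclidean or operator norm. Throughout, $1\le r\le N/2$ and $0<p<1$.

The exterior power $\bigwedge^k\mathbb R^N$ has orthonormal coordinates indexed by the $k$-subsets of $[N]$. The matrix $B^{(k)}$ of $k\times k$ minors of $B$ acts on it. We use the standard facts

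$$B^{(k+1)}(v\wedge\xi)=Bv\wedge B^{(k)}\xi,\qquad \|B^{(k)}\|\le\|B\|^k,\qquad \|v\wedge\xi\|\le\|v\|\|\xi\|.$$

If $\omega$ is the wedge product of a basis of a subspace $H$, then

$$\|v\wedge\omega\|=\|\omega\|\operatorname{dist}(v,H). \tag{2}$$

Time counts arithmetic operations and comparisons. Lattice reduction is applied only to integer matrices whose bit length obeys the stated time bound.

### B. RIP-based Analysis and Lattice Methods

The constant $\delta_s$ is the least $\delta$ such that $|\|Av\|^2-\|v\|^2|\le\delta\|v\|^2$ for all $s$-sparse $v$. We mostly need only its lower half,

$$\alpha_s=\min\{\|Av\|:\ \|v\|=1,\ v\text{ is }s\text{-sparse}\}.$$

Thus $\alpha_s^2\ge1-\delta_s$, and $\alpha_s>0$ means that every $s$ columns are independent.

Without a prior, $\alpha_{2K}>0$ characterizes recovery of all $K$-sparse signals, and exhaustive search takes $N^{O(K)}$ operations [5]. For a finite union of $r$-dimensional subspaces, $2r$ generic measurements give uniqueness [6], [7]. These sampling theorems supply no efficient decoder, and our model has up to $2^N$ subspaces.

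The closest algorithms use lattice reduction [8], following the analysis of subset sum in [9], [10]. Gamarnik, Kızıldağ and Zadik [11] recover a vector from one generic measurement when its entries are rational or belong to a known finite set. In [12], [13], continuous unknowns are allowed because they multiply a known matrix and can be eliminated linearly. In our problem, they multiply a matrix that depends on the unknown support. We eliminate them by an exterior product and treat the resulting monomials as integer unknowns. Such linearization is familiar in algebraic cryptanalysis. The main task is to control all the extra solutions that it creates.

**Lemma 1** (Brudnyi–Ganzburg [14]). Let $Q\subset\mathbb R^N$ be a convex body, and let $E\subset Q$ have positive volume. Every real polynomial $f$ of degree at most $m$ satisfies

$$\sup_Q|f|\le\left(\frac{4N\operatorname{vol}Q}{\operatorname{vol}E}\right)^m\sup_E|f|.$$

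**Lemma 2** (a consequence of [8]). Let $F\in\mathbb R^{m\times q}$, $\rho\ge1$ and $\Theta=(6m^2q^22^q\rho)^q$. In time polynomial in $m$, $q$, $\log\rho$ and $\log(2+\|F\|)$, one can find $n_1,\dots,n_j\in\mathbb Z^q$, with $j\le q$, such that:

(i) $\|n_l\|+\|Fn_l\|\le\Theta$ for all $l$;

(ii) every $n\in\mathbb Z^q$ with $\|n\|+\|Fn\|\le\rho$ equals $\sum_l c_ln_l$ with $|c_l|\le\Theta$.

*Proof:* Round $F$ to an integer matrix $\tilde F$. The algorithm of [8] finds a basis $b_l=(n_l,\tilde Fn_l)$ of the lattice $\{(n,\tilde Fn):n\in\mathbb Z^q\}$ whose Gram–Schmidt vectors satisfy $\|b_l\|\le2^{q/2}\|b_j^*\|$ for $l\le j$.

Put $\rho'=2mq\rho$. Let $j$ be the last index with $\|b_j^*\|\le\rho'$, or zero if there is none. Since $\|F-\tilde F\|\le\sqrt{mq}/2$, assertion (i) follows.

For $n$ as in (ii), the lattice vector $(n,\tilde Fn)$ has norm at most $\rho'$. Its last nonzero coefficient therefore has index at most $j$. The wedge $b_1\wedge\dots\wedge b_j$ is a nonzero integer vector. Cramer's rule and Hadamard's inequality now give $|c_l|\le(2^{q/2}\rho')^q\le\Theta$. ∎

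Note that $\Theta$ does not depend on the entries of $F$.

### C. The Covariance-Assisted Signal Model

Define

$$\Gamma=\Lambda+\mu\mu^\top,\qquad V=\operatorname{range}\Gamma,\qquad V_\Omega=P_\Omega V.$$

Then $\dim V_\Omega=\operatorname{rank}\Gamma_\Omega$. A signal supported on $\Omega$ with moments $(\mu_\Omega,\Lambda_\Omega)$ lies in $V_\Omega$ almost surely, whatever its distribution. Our signal class is

$$\mathcal X_r=\bigcup_{\operatorname{rank}\Gamma_\Omega\le r}V_\Omega. \tag{3}$$

For $\Gamma=I$, this is the set of $r$-sparse vectors. If $\operatorname{rank}\Gamma\le r$, all $2^N$ sets $\Omega$ occur.

Suppose that $1\le|T|=k\le r$ and $\Gamma_T$ is invertible. The coefficients for regressing coordinate $i$ on the coordinates in $T$ are $u_i=\Gamma_T^{-1}\Gamma_{T,i}$. Call $i$ *admissible* if $\Gamma_{ii}=\Gamma_{i,T}u_i$ and $\|u_i\|_\infty\le1$. Let $U=U(T)\in\mathbb R^{N\times k}$ have row $u_i^\top$ for admissible $i$, and zero rows elsewhere. In particular, $U_T=I$.

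**Lemma 3.** Every vector $P_SU(T)c$ belongs to $\mathcal X_r$. If $1\le\operatorname{rank}\Gamma_\Omega\le r$, there is a $T\subset\Omega$ such that $V_\Omega=\operatorname{range}(P_\Omega U(T))$. For this $T$, every $x\in V_\Omega$ equals $P_\Omega U(T)x_T$.

*Proof:* Write $\Gamma$ as the Gram matrix of vectors $v_i$. Then $V$ consists of the vectors $(\langle v_i,w\rangle)_i$. Admissibility means that $v_i=\sum_{j\in T}u_i(j)v_j$ with coefficients in $[-1,1]$. The admissible indices thus have rank at most $r$, and $Uc$ agrees on them with a vector of $V$. This proves the first claim.

For the rest, choose the basis $\{v_j\}_{j\in T}$ of largest volume within $\{v_i\}_{i\in\Omega}$. Replacing $v_j$ by $v_i$ multiplies the volume by $|u_i(j)|$. Hence every $i\in\Omega$ is admissible. ∎

## III. ANALYSIS OF RANDOM GAINS

The following lemma is the main tool. It turns a condition on a few columns of $A$ into a lower bound on any fixed subspace of an exterior power.

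**Lemma 4.** Let the $g_i$ be independent, with values in $[1,2]$ and densities at most $\beta$. Fix a subspace $\mathcal W\subset\bigwedge^k\mathbb R^N$ of dimension $d\ge1$. Suppose that $s=k+d-1\le N$ and $\alpha_s\ge\alpha>0$. With probability at least $1-p$,

$$\|(AG)^{(k)}\xi\|\ge\left(\frac{\alpha p}{2\beta}\right)^{(dN^k)^c}\|\xi\|\quad\text{for all }\xi\in\mathcal W, \tag{4}$$

where $c$ is an absolute constant.

*Proof:* We first treat coordinate subspaces. We then find one gain vector that brings $\mathcal W$ close to such a subspace, and finally pass to random gains.

*Step 1.* Write $a_R=\bigwedge_{i\in R}a_i$. For distinct $k$-sets $R_1,\dots,R_d$, we claim that

$$\Big\|\sum_jc_ja_{R_j}\Big\|\ge\alpha^s\max_j|c_j|. \tag{5}$$

Fix $l$, and choose one index from $R_j\setminus R_l$ for each $j\ne l$. The chosen indices form a set $Q$, disjoint from $R_l$, with $|Q|\le d-1$. Wedging with $a_Q$ does not increase the norm and kills every term except the $l$-th. The remaining term has norm $|c_l|\|a_{Q\cup R_l}\|\ge|c_l|\alpha^s$. This proves (5).

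*Step 2.* We isolate a basis by monomial weights, a device also used in polynomial identity testing [15]. Put

$$q=\binom Nk,\qquad H=N^{2k},\qquad L=\log(2qd/\alpha^s).$$

Choose $h_1,\dots,h_N\in\{1,\dots,H\}$ so that the sums $h(R)=\sum_{i\in R}h_i$ are distinct over all $k$-sets. Such a choice exists because, for uniform random weights, each pair of sums coincides with probability at most $1/H$.

Let $\Xi\in\mathbb R^{q\times d}$ have orthonormal columns spanning $\mathcal W$. Set $g_i(t)=\exp(th_i)$ and $\Xi(t)=G(t)^{(k)}\Xi$. Row $R$ is thereby multiplied by $\exp(th(R))$. Consider

$$\varphi(t)=\max_{|\mathcal B|=d}\log|\det\Xi(t)_{\mathcal B}|.$$

This function is convex and piecewise linear, with integer slopes in $[1,dkH]$. It has at most $dkH$ pieces. Hence $[0,2LdkH]$ contains an interval $[t_0-L,t_0+L]$ on which a single row set $\mathcal B$ attains the maximum.

Exchange one row of $\mathcal B$ for a row outside it. The new minor is either zero, or its logarithm has a slope that differs by at least one. It is no larger than the maximal minor at both endpoints. At $t_0$ it is therefore smaller by a factor of at least $\exp(L)$. By Cramer's rule,

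$$\Xi(t_0)\,\Xi(t_0)_{\mathcal B}^{-1}=I_{\mathcal B}+Z,\qquad |Z_{ij}|\le\exp(-L),$$

where the columns of $I_{\mathcal B}$ are the coordinate vectors indexed by $\mathcal B$.

By (5), the least singular value of $A^{(k)}I_{\mathcal B}$ is at least $\alpha^s/\sqrt d$. The columns of $A^{(k)}$ have norm at most one, so

$$\|A^{(k)}Z\|\le\sqrt q\sqrt{qd}\exp(-L)=\frac{\alpha^s}{2\sqrt d}.$$

The least singular value of $A^{(k)}(I_{\mathcal B}+Z)$ is thus at least $\exp(-L)$.

Let $f(g)$ be the Gram determinant of the columns of $(AG)^{(k)}\Xi$. It is a polynomial of degree at most $m=2kd$. The squared maximal minors of $\Xi$ sum to one, and $\varphi$ is increasing. Therefore

$$f(g(t_0))\ge\exp(2\varphi(t_0)-2Ld)\ge q^{-d}\exp(-2Ld)\ge\exp(-3Ld). \tag{6}$$

*Step 3.* Put $X=\exp(2LdkH^2)$. The cube $[1,X]^N$ contains both $g(t_0)$ and $[1,2]^N$. Lemma 1 and the density bound give

$$\Pr\{f(g)\le\theta f(g(t_0))\}\le4N(\beta X)^N\theta^{1/m}.$$

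Take $\theta=[p/(4N(\beta X)^N)]^m$. All squared singular values of $(AG)^{(k)}\Xi$ are at most $4^kq$. With probability at least $1-p$, the smallest of them is therefore at least

$$\theta\exp(-3Ld)\,(4^kq)^{-(d-1)}.$$

The negative logarithm of this number is at most $(dN^k)^{O(1)}\log(2\beta/(\alpha p))$. This proves (4). ∎

## IV. RECOVERY VIA THE COVARIANCE PRIOR

### A. $\ell_2$ Bounded Noise

A signal $x\in V_\Omega$ satisfies $x\wedge\omega=0$, where $\omega$ is the wedge of the columns of $P_\Omega U$. Each coordinate of $\omega$ is a known minor of $U$ multiplied by zero or one. Algorithm 1 searches for these integer multipliers.

---

**Algorithm 1: Covariance-assisted lattice decoding**

Input: $y$, $B$, $\Gamma$, $r$ and $\epsilon>0$. Start a candidate list with the zero vector.

For every $T$ with $1\le|T|=k\le r$ and $\Gamma_T$ invertible:

1. Set $U=U(T)$. For $n$ indexed by the $k$-sets, define $\omega(n)_R=n_R\det U_R$.
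2. Apply Lemma 2 with $\rho=(2N)^{2r}$ to $Fn=\epsilon^{-1}\,y\wedge B^{(k)}\omega(n)$. Obtain $n_1,\dots,n_j$.
3. Find $v$ minimizing $\|y-Bv\|^2+\sum_l\|v\wedge\omega(n_l)\|^2$.
4. Set $z=Uv_T$. Add to the list the vector whose $i$-th entry is whichever of $0$ and $z_i$ is closer to $v_i$.

Output the candidate $\hat x$ with the smallest $\|y-B\hat x\|$.

---

**Theorem 1.** Fix $A$ and $\Gamma$. Let the $g_i$ be independent, with values in $[1,2]$ and densities at most $\beta$. For a suitable absolute constant $c$, put

$$C(\alpha)=\left(\frac{2\beta}{\alpha p}\right)^{N^{cr}}.$$

(a) If $\alpha_{2r}>0$, then with probability at least $1-p$, Algorithm 1 satisfies

$$\|\hat x-x\|\le C(\alpha_{2r})\,\epsilon \tag{7}$$

simultaneously for all $x\in\mathcal X_r$, all $\epsilon>0$ and all $\|e\|\le\epsilon$.

(b) If $\alpha_{r+1}>0$, the same statement holds for each fixed $x\in\mathcal X_r$, with constant $C(\alpha_{r+1})$.

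The running time is polynomial in $N^r$ and $\log(2+\|y\|/\epsilon)$.

*Proof:* There are $N^{O(r)}$ choices of $T$, and all matrices have $N^{O(r)}$ entries. Lemma 2 gives the time bound. It also gives a common bound $\Theta=\exp(N^{O(r)})$ for all calls. We write $a\lesssim b$ when $a\le C(\alpha)b$ for some absolute $c$, with $\alpha$ as in the part being proved.

*The good event.* For each $\Omega$ of rank $k\in[1,r]$, fix $T$ as in Lemma 3. This fixes the map $\omega$. In part (a), let $\Omega$ vary and put $Z_\Omega=V_\Omega$. In part (b), fix one $\Omega$ in (3) with $x\in V_\Omega$ and put $Z_\Omega=\operatorname{span}(x)$. Consider the subspaces

$$Z_\Omega\wedge\omega(n)\quad(n\text{ integer},\ \|n\|\le\Theta),\qquad Z_\Omega+V_{\Omega'}\quad(\operatorname{rank}\Gamma_{\Omega'}\le r). \tag{8}$$

The second family also includes sets $\Omega$ of rank zero. These subspaces do not depend on $G$, and there are at most $\exp(N^{O(r)})$ of them.

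In part (a), the first family has exterior degree at most $r+1$ and dimension at most $r$. The second has degree one and dimension at most $2r$. Lemma 4 thus needs only $\alpha_{2r}>0$. In part (b), the dimensions are at most $1$ and $r+1$, so it needs only $\alpha_{r+1}>0$.

By a union bound, with probability at least $1-p$,

$$\|\xi\|\lesssim\|B^{(\ell)}\xi\| \tag{9}$$

for every $\xi$ in every subspace (8), where $\ell$ is its exterior degree. The rest of the proof is deterministic.

*One candidate is accurate.* If $x=0$, the zero candidate is exact. Otherwise let $x\in V_\Omega$, and consider the pass that uses the set $T$ fixed above. Define $n^*_R=1$ if $R\subset\Omega$, and $n^*_R=0$ otherwise.

The vector $\omega(n^*)$ is the wedge of the columns of $P_\Omega U$. Its $T$-th coordinate is one. By (2),

$$x\wedge\omega(n^*)=0,\qquad \operatorname{dist}(v,V_\Omega)\le\|v\wedge\omega(n^*)\|\quad\text{for all }v. \tag{10}$$

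We have $\|B\|\le2\sqrt N$ and $\|n^*\|\le N^{k/2}$. Hadamard's inequality gives $\|\omega(n)\|\le N^{k/2}\|n\|$. Since $Fn^*=\epsilon^{-1}e\wedge B^{(k)}\omega(n^*)$,

$$\|n^*\|+\|Fn^*\|\le N^{k/2}+2^kN^{3k/2}\le\rho.$$

Lemma 2(ii) therefore gives

$$n^*=\sum_lc_ln_l,\qquad |c_l|\le\Theta. \tag{11}$$

The computed vectors $n_l$ need not be multiples of $n^*$. However, each gives an equation that $x$ nearly satisfies. Indeed,

$$B^{(k+1)}(x\wedge\omega(n_l))=\epsilon Fn_l-e\wedge B^{(k)}\omega(n_l).$$

By Lemma 2(i), the right side has norm $\lesssim\epsilon$. Hence (9) gives $\|x\wedge\omega(n_l)\|\lesssim\epsilon$.

The objective in step 3 is thus $\lesssim\epsilon^2$ at $x$, and so also at its minimizer $v$. With (10) and (11), this yields

$$\|B(v-x)\|\lesssim\epsilon,\qquad \operatorname{dist}(v,V_\Omega)\lesssim\epsilon.$$

Let $v'$ be the projection of $v$ onto $V_\Omega$. Then $\|B(v'-x)\|\lesssim\epsilon$. Applying (9) on $Z_\Omega+V_\Omega=V_\Omega$ gives $\|v-x\|\lesssim\epsilon$.

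The candidate $\tilde x$ from step 4 is at least as close to $v$ as $P_\Omega Uv_T$ is. Since $x=P_\Omega Ux_T$,

$$\|\tilde x-v\|\le(1+\|U\|)\|v-x\|.$$

Hence $\|\tilde x-x\|\lesssim\epsilon$.

*The output is accurate.* The residual of $\hat x$ is no larger than that of the accurate candidate, so $\|B(\hat x-x)\|\lesssim\epsilon$. By Lemma 3, $\hat x\in V_{\Omega'}$ for some $\Omega'$ of rank at most $r$. Applying (9) on $Z_\Omega+V_{\Omega'}$ completes the proof. ∎

The theorem has the following consequences.

- **Exact support recovery.** If $x$ has $K$ nonzero entries, each of magnitude above $2C\epsilon$, then the $K$ largest entries of $\hat x$ identify its support.
- **Inexact priors.** In part (a), suppose only that $x$ is within distance $E$ of $\mathcal X_r$. Running the algorithm with $\epsilon+2\sqrt N E$ gives error at most $C(\epsilon+2\sqrt NE)+E$.
- **Small perturbations.** Gains uniform on $[1,1+\gamma]$ are allowed for any $0<\gamma\le1$, with $\beta=1/\gamma$.
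- **Gaussian matrices.** These need no added perturbation. Write each column norm as $2^{l_i}g_i$ with $g_i\in[1,2)$. Condition on the directions and the integers $l_i$, and absorb the powers of two into the prior. The theorem then applies with $M=2r$ or $M=r+1$.

### B. Sharpness

**Proposition 1.** In (a) and (b), suppose that all $r\times r$ principal submatrices of $\Gamma$ are invertible.

(a) If $\alpha_{2r}=0$, then for every $G$ two different signals in $\mathcal X_r$ have the same noiseless measurements.

(b) If $\alpha_{r+1}=0$, no measurable decoder recovers every fixed $x\in\mathcal X_r$ from noiseless data with probability one.

(c) The conclusion of Theorem 1 can fail for $G=I$.

(d) Let $|\Omega|=K$, and suppose that $V_\Omega$ contains a vector $z$ with $|z_i|=1$ on $\Omega$. Let the columns of $B$ have norm at most two. If a decoder has error at most $C\epsilon$ for all $\epsilon>0$, $\|e\|\le\epsilon$ and $x\in V_{\Omega'}$ with $\Omega'\subset\Omega$, then

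$$C\ge\frac{2^{K/M}-1}{4K}. \tag{12}$$

Part (b) is the converse of Theorem 1(b), which gives recovery with probability one as $\epsilon\to0$.

*Proof:* Under the hypothesis on $\Gamma$, the class $\mathcal X_r$ contains all $r$-sparse vectors. For (a), write a nonzero $2r$-sparse null vector of $B$ as a difference of two of them.

For (b), take a minimal dependent column set $S$, with $2\le|S|\le r+1$, and distinct $i,j\in S$. The matrix $B$ maps both $\mathbb R^{S\setminus\{i\}}$ and $\mathbb R^{S\setminus\{j\}}$ bijectively onto the same space. By Fubini's theorem, for some $G$ the decoder would be correct almost everywhere on both. This is impossible, because almost every vector of the first space has a nonzero $j$-th entry.

For (c), take $N=4$, $z_i=\sqrt{1+i^2}$, $a_i=(1,i)^\top/z_i$ and $\Gamma=zz^\top$. Then $r=1$ and $\alpha_2>0$. Yet $P_{\{1,4\}}z$ and $P_{\{2,3\}}z$ both give $(2,5)^\top$.

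For (d), the $2^K$ vectors $P_{\Omega'}z$ are at mutual distance at least one. Their images lie in a ball of radius $2K$. Comparing volumes, two images are within distance $\eta=4K/(2^{K/M}-1)$. Their midpoint is valid data for both signals with $\epsilon=\eta/2$. Hence $C\eta\ge1$. ∎

Since $\mathcal X_r$ can contain all $r$-sparse vectors, improving the time in Theorem 1(a) to $N^{o(r)}$ would also improve on exhaustive search for ordinary sparse recovery under $\alpha_{2r}>0$. The next two results remove $r$ from the exponent under additional assumptions.

### C. Gaussian Coefficients and Rational Data

In this subsection the columns of $A$ need not be normalized.

**Theorem 2.** Let $A,\mu,\Lambda$ be rational, of total bit length $b$, with $\alpha_{r+1}>0$ and all $\Gamma_{ii}>0$. Let $g_i=1+j_i/Q^2$, where the $j_i$ are independent and uniform on $\{1,\dots,Q\}$. Here $Q=2^{cN^3}\lceil1/p\rceil$ for a sufficiently large absolute integer $c$.

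Fix $\Omega$ with $\operatorname{rank}\Gamma_\Omega\le r$. Let $x$ be supported on $\Omega$, with $x_\Omega\sim\mathcal N(\mu_\Omega,\Lambda_\Omega)$ independent of $G$. There is a polynomial $P$ such that, if $\|e\|\le2^{-P(N,b,\log(1/p))}$, one can find $\Omega$ with probability at least $1-p$. The time is polynomial in $N$, $b$, $\log(1/p)$ and $\log(2+\|y\|)$.

*Proof:* After rescaling by integers of polynomial bit length, we may assume that $B$, $\mu$ and $\Lambda$ are integral. Let $\epsilon$ be the rescaled noise bound, and put $H=BV_\Omega$.

*Finding $H$.* We use integer relation detection, as in [16]. By Cramer's rule, $H^\perp$ has an integer basis with norms at most $\rho/2$, where $\rho$ has polynomial bit length and can be chosen without knowing $\Omega$. Apply Lemma 2 to $F=y^\top/\epsilon$.

Each of these basis vectors $w$ satisfies $|w^\top y|\le\epsilon\|w\|$. The span of the output vectors $w_l$ therefore contains $H^\perp$. Each output also satisfies $\|w_l\|\le\Theta$ and $|w_l^\top Bx|\le\Theta\epsilon$.

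Condition on $G$, and fix an integer vector $w\notin H^\perp$. The Gaussian variable $w^\top Bx$ has integer mean and integer variance, not both zero. Hence $\Pr\{|w^\top Bx|\le\theta\}\le\theta$ for $0<\theta<1$. Take

$$\epsilon=\frac{1}{2\lceil1/p\rceil\,\Theta(2\Theta+1)^M},$$

which has polynomial bit length. A union bound shows that, with probability at least $1-p/2$, the $w_l$ span exactly $H^\perp$. Let $W$ have these vectors as rows.

*Finding $\Omega$.* The indicator vector of $\Omega$ solves the integer linear system

$$WB\operatorname{diag}(n)\Gamma=0. \tag{13}$$

Apply Lemma 2 with radius $N$, after multiplying this linear map by an integer larger than the corresponding bound $\Theta'=2^{O(N^2)}$. All outputs solve (13) and have norm at most $\Theta'$. Their span contains the indicator of $\Omega$. Return the union of their supports, which therefore contains $\Omega$.

It remains to exclude each $i\notin\Omega$. Let the $k\le r$ columns of $U$ be a basis of $V_\Omega$. The wedge of $a_i$ with the columns of $BU$ is

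$$\sum_{R\subset\Omega,\ |R|=k}\det(U_R)\Big(\prod_{j\in R}g_j\Big)\,a_i\wedge a_R.$$

This polynomial in $g$ is nonzero because $\alpha_{r+1}>0$. By the Schwartz–Zippel lemma, it vanishes with probability at most $k/Q$. Outside an event of probability $N^2/Q$, we thus have $a_i\notin H$ for all $i\notin\Omega$.

Now fix an integer vector $n$ with $n_i\ne0$ for some $i\notin\Omega$. Condition on all gains except $g_i$, which fixes $H$. If $a_i\notin H$, choose $w\in H^\perp$ with $w^\top a_i\ne0$, and $z\in V$ with $z_i\ne0$. System (13) says that $B\operatorname{diag}(n)V\subset H$, which forces

$$\sum_jn_jg_jz_j\,w^\top a_j=0.$$

At most one value of $g_i$ satisfies this equation. The second stage therefore fails with probability at most $(N^2+(2\Theta'+1)^N)/Q\le p/2$. ∎

### D. Greedy Recovery With Spread Gains

If the gains may be widely spread, lattice reduction can be avoided. Power shaping for sequential detection was studied in [17]. We combine it with model-based thresholding [18]. Let $\mathsf H_s$ keep the $s$ entries of largest magnitude, and let $\Pi_S$ be the orthogonal projection onto $GV_S$.

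---

**Algorithm 2: Covariance-assisted thresholding**

Input: $y$, $A$, $G$, $\Gamma$, $s$ and $\epsilon$. Set $w^0=0$ and $\eta_0=2(\|y\|+\epsilon)$.

For $t=0,1,\dots$:

1. Set $b=w^t+\mathsf H_{3s}(A^\top(y-Aw^t))$.
2. Set $\zeta=\eta_t/8+3\epsilon$ and $S=\{i:|b_i|>\zeta\}$.
3. Set $w^{t+1}=\Pi_Sb+\mathsf H_s(P_{S^c}b)$ and $\eta_{t+1}=4\zeta$.

The estimate after $t$ iterations is $G^{-1}w^t$.

---

**Theorem 3.** Fix a set $\Omega$, unknown to the decoder, with $|\Omega|=K$ and $\operatorname{rank}\Gamma_\Omega\le r$. For an integer $1\le J\le K$, let the $g_i$ be independent and uniform on $\{1,2^{-1},\dots,2^{1-J}\}$. Put

$$m=\left\lceil\frac{6K}{J}+2r\log_2(3K)+\log_2\frac1p\right\rceil,\qquad s=m\lceil\log_2(400m)\rceil.$$

If $\delta_{6s}\le1/30$, then with probability at least $1-p$,

$$\|G^{-1}w^t-x\|\le2^J(2^{-t}\eta_0+24\epsilon) \tag{14}$$

simultaneously for all $\Omega'\subset\Omega$, $x\in V_{\Omega'}$, $\|e\|\le\epsilon$ and $t\ge0$.

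*Proof:* Call a vector *$m$-spread* if, for every $\tau>0$, at most $m$ of its entries have magnitude in $(\tau,2\tau]$. We first show that every vector in $GV_\Omega$ is $m$-spread. By scaling, it suffices to consider $\tau=1$.

For fixed $z\in V_\Omega$, each event $1<g_i|z_i|\le2$ has probability at most $1/J$. At least $m$ of these events occur with probability at most $\binom KmJ^{-m}\le2^{-m}$. The events depend on $z$ only through the signs of $z_i\pm2^l$, for $i\in\Omega$ and $0\le l\le J$.

A family of $n$ affine functions in dimension $r$ has at most $(2n+1)^r$ sign patterns. Here this is at most $(9K^2)^r$. A union bound proves the claim with probability at least $1-p$. Coordinate restrictions of these vectors are then also $m$-spread.

Summing over octaves gives the following fact. If an $m$-spread vector has entries bounded by $a$, deleting at most $s$ entries leaves $\ell_1$ norm at most $2m2^{-s/m}a\le a/200$. For a $2m$-spread vector, deleting at most $2s$ entries leaves at most $a/100$.

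Put $w=Gx$ and $h^t=w-w^t$. We prove by induction that $\|h^t\|\le\eta_t$ and that $h^t$ is $2m$-spread after deleting at most $s$ entries. The fact above and the RIP give $\|Aw\|\ge\|w\|/2$, which settles $t=0$.

For the induction step, split $h^t=h_1+h_2$ by coordinates, where $h_1$ is $3s$-sparse and $\|h_2\|_1\le\eta_t/100$. Put $v=A^\top(Ah_1+Ah_2+e)$. Let $R$ be the union of the supports of $h_1$ and $\mathsf H_{3s}v$. Since $|R|\le6s$,

$$\|\mathsf H_{3s}v-h_1\|\le2\|P_Rv-h_1\|\le\frac{\eta_t}{15}+3\Big(\frac{\eta_t}{100}+\epsilon\Big).$$

Adding $\|h_2\|$ gives $\|b-w\|\le\zeta$. In particular, $S\subset\operatorname{supp}w$, so $P_Sw\in GV_S$.

On $S$, the new error is $\Pi_S(w-b)$. It is $m$-spread and has norm at most $\zeta$.

Outside $S$, the entries of $w$ are bounded by $2\zeta$. Hence $P_{S^c}w$ is within $\zeta/100$ of an $s$-sparse vector, and

$$\|\mathsf H_s(P_{S^c}b)-P_{S^c}w\|\le2\zeta+\zeta/100.$$

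Apart from the $s$ retained entries, the error outside $S$ is a restriction of $w$, so it is $m$-spread. Both induction claims follow.

Finally, $\eta_{t+1}=\eta_t/2+12\epsilon$ and $\|G^{-1}\|\le2^J$ give (14). ∎

If $\operatorname{rank}\Gamma\le r$, the choice $\Omega=[N]$ covers all supports at once. A Gaussian matrix with normalized columns meets the RIP condition with high probability using $O(s\log N)$ rows [5]. For $p=1/N$ and $M$ at least a sufficiently large multiple of $r\log^3N$, we may therefore take $J=O(1+K\log^2N/M)$. This is within a factor $O(\log^2N)$ of the exponent $K/M$ in (12) when $M\le K$.

## V. CONCLUSION

With slightly random column gains, the classical conditions on $2K$ and $K+1$ columns become conditions on $2r$ and $r+1$ columns, and the search cost $N^{O(K)}$ becomes $N^{O(r)}$. The two conditions are exact for priors in general position. A covariance prior can thus permit efficient recovery from far fewer measurements than nonzero coefficients. The cost is sensitivity to noise, part of which is unavoidable. It remains open whether the amplification of the greedy method can be attained efficiently when all gains are close to one.
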